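\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal D}
\newcommand{\e}{\epsilon}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the Lebesgue-type inequalities for the Weak Chebyshev Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Temlyakov's Lebesgue-type inequalities for the Weak Chebyshev Greedy Algorithm (WCGA) in Banach spaces. It combines the classical rate of convergence estimate with one counting argument. The proof makes no use of the unconditionality assumption, and it removes the logarithmic factor from the number of iterations. In particular, for the trigonometric system in $L_p$, $2\le p<\infty$, the error after $O(m)$ iterations is at most twice the error of best $m$-term approximation.
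\end{abstract}

\section{Introduction}

A greedy algorithm builds a sparse approximant one term at a time. A Lebesgue-type inequality tells how many steps it needs in order to compete with the best approximant of a given sparsity. Our subject is the inequalities of this kind that Temlyakov proved in \cite{T14}.

Throughout, $X$ is a real Banach space and $\D=\{g_i\}$ is a dictionary, that is, a family of unit vectors with dense span. Let $\Sigma_m(\D)$ consist of the linear combinations of at most $m$ elements of $\D$, and put
$$
\sigma_m(f_0,\D):=\inf_{f\in\Sigma_m(\D)}\|f_0-f\|.
$$
For $h\ne0$ we write $F_h$ for a functional with $\|F_h\|=1$ and $F_h(h)=\|h\|$. The following algorithm comes from \cite{T01}. Its Hilbert space version is the Weak Orthogonal Matching Pursuit (WOMP).

\medskip
{\bf Weak Chebyshev Greedy Algorithm (WCGA).} Fix $t\in(0,1]$ and $f_0\in X$, and put $G_0:=0$. For $m=1,2,\dots$ do the following.

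(1) Choose $\varphi_m\in\D$ with $|F_{f_{m-1}}(\varphi_m)|\ge t\sup_{g\in\D}|F_{f_{m-1}}(g)|$.

(2) Choose a point $G_m$ of $\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$ nearest to $f_0$.

(3) Put $f_m:=f_0-G_m$.
\medskip

If a residual $f_m$ vanishes, all later residuals are taken to be zero. The norms $\|f_m\|$ do not increase. All statements below hold for every admissible sequence of choices.

The model case is the real $d$-variate trigonometric system $\mathcal{RT}^d_p$. It consists of the tensor products of $1,\sin2\pi x,\cos2\pi x,\dots$, normalized in $L_p([0,1]^d)$.

\begin{Theorem}[{\cite[Theorem 1.2]{T14}}]\label{T1.1}
Let $2\le p<\infty$ and $\D=\mathcal{RT}^d_p$. For every $f_0\in L_p$ the residuals of the WCGA satisfy
$$
\|f_{C(t,p,d)m\ln(m+1)}\|_p\le C\sigma_m(f_0,\D)_p.
$$
\end{Theorem}

This is a consequence of the general theorem of \cite{T14}, which we recall as Theorem \ref{T2.1}. Its proof develops the method of Zhang \cite{Z} and of Livshitz and Temlyakov \cite{LT}. Dilworth, Garrig\'os, Hern\'andez, Kutzarova and Temlyakov \cite{DGHKT} simplified the analytic part of that proof, and Garrig\'os \cite{G} gave a complete treatment in greater generality. Both papers keep the original combinatorial part. For Hilbert spaces and dictionaries with a small restricted isometry constant, Cohen, Dahmen and DeVore \cite{CDD} found a simpler proof of Zhang's theorem.

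We prove the general theorem by a different and shorter argument, which also gives a stronger conclusion. For the trigonometric system it reads as follows.

\begin{Theorem}\label{T1.2}
Let $2\le p<\infty$ and $\D=\mathcal{RT}^d_p$. For every $f_0\in L_p$ and $m\ge1$ the residuals of the WCGA satisfy
$$
\|f_n\|_p\le 2\sigma_m(f_0,\D)_p\qquad\text{for}\quad n\ge 576\cdot2^d(p-1)t^{-2}m.
$$
\end{Theorem}

Whether the logarithm in Theorem \ref{T1.1} can be dropped is Open Problem 7.1 of \cite{T03}; see also \cite[Open problem 25]{T25}. Theorem \ref{T1.2} gives a positive answer for $2\le p<\infty$.

The general results are stated in Section 2 and proved in Section 3. Section 4 contains applications, among them Theorem \ref{T1.2}. In Section 5 we compare the proof with the earlier ones.

\section{Lebesgue-type inequalities. General results}

Consider a sparse element
$$
f=\sum_{i\in T}x_ig_i,\qquad |T|\le K,
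$$
and write $f_A:=\sum_{i\in A}x_ig_i$ for $A\subset T$. Fix a depth $D$, possibly infinite. The following conditions on the individual element $f$ are taken from \cite{LT} and \cite{T14}. Each inequality is required for all $A\subset T$, all finite index sets $\Lambda$ with $A\cap\Lambda=\emptyset$ and $|A|+|\Lambda|\le D$, and all real $c_i$.

\medskip
{\bf A1.} $\displaystyle\sum_{i\in A}|x_i|\le C_1|A|^r\|f_A\|$.

{\bf A2.} $\displaystyle\|f_A\|\le U\Big\|f_A-\sum_{i\in\Lambda}c_ig_i\Big\|$.

{\bf A3.} $\displaystyle\sum_{i\in A}|x_i|\le V|A|^r\Big\|f_A-\sum_{i\in\Lambda}c_ig_i\Big\|$.
\medskip

Conditions {\bf A1} and {\bf A2} together give {\bf A3} with $V=C_1U$. We assume that the modulus of smoothness of $X$ has power type $q\in(1,2]$:
\begin{equation}\label{rho}
\rho(u):=\sup_{\|x\|=\|y\|=1}\frac{\|x+uy\|+\|x-uy\|}{2}-1\le\gamma u^q,\qquad u\ge0.
\end{equation}
We put $q':=q/(q-1)$ and, as in \cite{T14}, always assume $rq'\ge1$. This is automatic when $r\ge1/2$.

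The next statement collects Theorems 2.1, 2.7 and 2.8 of \cite{T14}.\footnote{In case (b) the factor printed in \cite{T14} is $\ln(VK)$, which vanishes for $V=K=1$. For $VK\ge2$ the deduction below applies to that form as well.}

\begin{Theorem}[\cite{T14}]\label{T2.1}
Let $X$ satisfy \eqref{rho} and let $\|f_0-f\|\le\e$. Assume one of the following:

{\rm(a)} $f$ satisfies {\bf A1} and {\bf A2}, with $V:=C_1U$ and $\ell:=\ln(U+1)$;

{\rm(b)} $f$ satisfies {\bf A3}, with $\ell:=\ln(VK+1)$;

{\rm(c)} $f$ satisfies {\bf A2} and {\bf A3}, with $\ell:=\ln(U+1)$.

\noindent Put $M:=\lfloor C_2(q)\gamma^{\frac1{q-1}}(V/t)^{q'}\ell K^{rq'}\rfloor$, where $C_2(q)$ is a suitable constant. If $K+M\le D$, then $\|f_M\|\le C\e$, where $C$ is an absolute constant.
\end{Theorem}

We prove the following theorem, in which neither {\bf A2} nor $\ell$ appears.

\begin{Theorem}\label{T2.2}
Let $X$ satisfy \eqref{rho}, let $f$ satisfy {\bf A3}, and let $\|f_0-f\|\le\e$. Put
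$$
L:=2(4\gamma)^{\frac1{q-1}}(12V/t)^{q'},\qquad N:=\lfloor LK^{rq'}\rfloor.
$$
If $K+N\le D$, then the WCGA applied to $f_0$ gives $\|f_N\|\le2\e$.
\end{Theorem}

Theorem \ref{T2.1} follows with $C=2$ and $C_2(q)=2\cdot4^{\frac1{q-1}}12^{q'}/\ln2$. Indeed, the case $f=0$ is trivial. Otherwise take $A=\{i\}$ with $x_i\ne0$ and $\Lambda=\emptyset$ to see that {\bf A2} forces $U\ge1$ and {\bf A3} forces $V\ge1$. Thus in all three cases {\bf A3} holds and $\ell\ge\ln2$. Hence $N\le M$, so $K+N\le D$ and $\|f_M\|\le\|f_N\|\le2\e$.

For $\e=0$ Theorem \ref{T2.2} asserts exact recovery of $f$. Since the algorithm does not depend on $f$, we may also take the infimum over $f$.

\begin{Corollary}\label{C2.1}
Let $X$ satisfy \eqref{rho}, and let every $f\in\Sigma_K(\D)$ satisfy {\bf A3} with the same $D$, $V$, $r$. Let $N$ be as in Theorem \ref{T2.2}. If $K+N\le D$, then
$$
\|f_N\|\le2\sigma_K(f_0,\D)\qquad\text{for all } f_0\in X.
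$$
\end{Corollary}

\section{Proofs}

The two lemmas below are the classical convergence analysis of the WCGA from \cite{T01}, which goes back to \cite{DT} in the Hilbert case. We prove them in full. The first is the usual one-step estimate, in the form used in \cite[Proposition 2.6]{DGHKT}.

Put $c_0:=\frac12(4\gamma)^{-\frac1{q-1}}$ and $c:=c_0t^{q'}$. Taking $x=y$ in \eqref{rho} gives $1\le\rho(2)\le4\gamma$, so $c\le1/2$.

\begin{Lemma}\label{L3.1}
If $h\ne0$ and $\|g\|=1$, then
$$
\inf_{u\in\mathbb R}\|h-ug\|\le\|h\|\big(1-c_0|F_h(g)|^{q'}\big).
$$
\end{Lemma}

\begin{proof}
We may assume that $\|h\|=1$ and $s:=F_h(g)\ge0$. For $u\ge0$ we have $\|h+ug\|\ge F_h(h+ug)=1+us$, so \eqref{rho} gives $\|h-ug\|\le1-us+2\gamma u^q$. Take $u=(s/(4\gamma))^{\frac1{q-1}}$.
\end{proof}

Let $T^m$ be the set of indices of $\varphi_1,\dots,\varphi_m$. We follow the $\ell_1$ mass of the terms of $f$ that have not yet been selected:
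$$
\Gamma^m:=T\setminus T^m,\qquad w_m:=\sum_{i\in\Gamma^m}|x_i|.
$$
Both $\Gamma^m$ and $w_m$ are nonincreasing in $m$. The second lemma is the usual rate $m^{-1/q'}$, counted from step $k$. It needs no condition on the dictionary.

\begin{Lemma}\label{L3.2}
Let $\|f_0-f\|\le\e$ and $\|f_m\|>2\e$. Then for $0\le k\le m$
$$
c\,(m-k+1)\le\big(2w_k/\|f_m\|\big)^{q'}.
$$
\end{Lemma}

\begin{proof}
For $k\le n\le m$ put
$$
S_n:=\sup_{g\in\D}|F_{f_n}(g)|\le1,\qquad y_n:=\big(2w_k/\|f_n\|\big)^{q'}.
$$
The functional $F_{f_n}$ vanishes at $\varphi_1,\dots,\varphi_n$, since otherwise Lemma \ref{L3.1} would give a better approximant than $G_n$. Hence
$$
\|f_n\|=F_{f_n}(f_0)\le F_{f_n}(f)+\e\le S_nw_n+\e\le S_nw_k+\|f_n\|/2,
$$
and so $y_nS_n^{q'}\ge1$. In particular $y_k\ge1\ge c$. For $n<m$, Lemma \ref{L3.1} with $h=f_n$ and $g=\varphi_{n+1}$ gives
$$
\|f_{n+1}\|\le\|f_n\|(1-cS_n^{q'})\le\|f_n\|(1-c/y_n).
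$$
Therefore $y_{n+1}\ge y_n(1-c/y_n)^{-q'}\ge y_n+c$. It follows that $y_m\ge c\,(m-k+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2.2}]
Suppose that $\|f_N\|>2\e$. Then $\|f_m\|>2\e$ for all $m\le N$.

Starting from the right end, we cut $\{0,\dots,N\}$ into blocks $[k_j,m_j]$ on which $w$ changes by at most a factor of two. Put $m_1:=N$. Given $m_j$, let $k_j\in[0,m_j]$ be the smallest integer with $w_{k_j}\le2w_{m_j}$. Stop if $k_j=0$, and otherwise put $m_{j+1}:=k_j-1$. To the blocks we attach the pairwise disjoint subsets of $T$
$$
A_1:=\Gamma^{m_1},\qquad A_j:=\Gamma^{m_j}\setminus\Gamma^{m_{j-1}}\quad(j\ge2).
$$
The mass of $A_1$ is $w_{m_1}$. For $j\ge2$ the mass of $A_j$ is $w_{m_j}-w_{m_{j-1}}$, and $w_{m_j}>2w_{m_{j-1}}$ by the minimality of $k_{j-1}$. So for every $j$
\begin{equation}\label{lower}
\sum_{i\in A_j}|x_i|\ge\frac{w_{m_j}}2\ge\frac{w_{k_j}}4.
\end{equation}

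No index of $A_j$ has been selected by step $m_j$. Thus $f-G_{m_j}$ has the form $f_{A_j}-\sum_{i\in\Lambda}c_ig_i$ with $\Lambda=(T\cup T^{m_j})\setminus A_j$, and $|A_j|+|\Lambda|\le K+N\le D$. Also $\|f-G_{m_j}\|\le\|f_{m_j}\|+\e\le\frac32\|f_{m_j}\|$. Hence {\bf A3} gives
\begin{equation}\label{upper}
\sum_{i\in A_j}|x_i|\le\tfrac32V|A_j|^r\|f_{m_j}\|.
\end{equation}

By \eqref{lower} and \eqref{upper} we have $2w_{k_j}/\|f_{m_j}\|\le12V|A_j|^r$. Lemma \ref{L3.2} now bounds the length of each block:
$$
m_j-k_j+1\le c^{-1}(12V)^{q'}|A_j|^{rq'}=L|A_j|^{rq'}.
$$
Since $\sum_j|A_j|\le K$ and $rq'\ge1$, summation over $j$ yields
$$
N+1\le L\sum_j|A_j|^{rq'}\le LK^{rq'}.
$$
This contradicts the definition of $N$.
\end{proof}

\section{Examples}

For $2\le p<\infty$ we use the standard inequality
$$
\tfrac12\big(\|x+y\|_p^2+\|x-y\|_p^2\big)\le\|x\|_p^2+(p-1)\|y\|_p^2
$$
(see \cite{BCL}). It gives $\rho(u)\le(1+(p-1)u^2)^{1/2}-1$, so $L_p$ satisfies \eqref{rho} with $q=2$ and $\gamma=(p-1)/2$. In a Hilbert space we may take $q=2$ and $\gamma=1/2$.

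\medskip
{\bf Example 1.} Let $X=L_p$ on a probability space, $2\le p<\infty$. Let $\D$ be an orthogonal dictionary with $\|g_i\|_2\ge1/B$ for all $i$. Every uniformly bounded orthogonal dictionary has this property for some $B$, because $1=\|g_i\|_p^p\le\|g_i\|_\infty^{p-2}\|g_i\|_2^2$. For a finite sum $h=\sum c_ig_i$ and a finite set $A$,
$$
\sum_{i\in A}|c_i|\le|A|^{1/2}\Big(\sum_ic_i^2\Big)^{1/2}\le B|A|^{1/2}\|h\|_2\le B|A|^{1/2}\|h\|_p.
$$
Thus {\bf A3} holds with $D=\infty$, $V=B$ and $r=1/2$. By Corollary \ref{C2.1},
$$
\|f_n\|_p\le2\sigma_m(f_0,\D)_p\qquad\text{for}\quad n\ge576B^2(p-1)t^{-2}m.
$$

{\bf Example 2.} Every $g\in\mathcal{RT}^d_p$ satisfies $1=\|g\|_p\le\|g\|_\infty\le2^{d/2}\|g\|_2$. Example 1 with $B=2^{d/2}$ proves Theorem \ref{T1.2}, and with it Theorem \ref{T1.1}.

\medskip
{\bf Example 3.} Let $X$ be a Hilbert space and $0\le\delta<1$. Assume that $\|\sum c_ig_i\|^2\ge(1-\delta)\sum c_i^2$ for all sums of at most $D$ terms. This is the lower half of the Restricted Isometry Property. It gives {\bf A3} with $V=(1-\delta)^{-1/2}$ and $r=1/2$. Hence the WOMP satisfies
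$$
\|f_N\|\le2\sigma_K(f_0,\D),\qquad N=\Big\lfloor\frac{576K}{t^2(1-\delta)}\Big\rfloor,
$$
provided that $K+N\le D$.

\medskip
Each example in \cite[Section 4]{T14} rests on {\bf A3}, or on {\bf A1} and {\bf A2}. Therefore all of them remain true with the logarithmic factors deleted. For instance, $C(t,p,d)m^{p'-1}$ iterations suffice for $\mathcal{RT}^d_p$ when $1<p\le2$, where $p'=p/(p-1)$. We do not decide whether this exponent can be lowered for $p<2$.

\section{Discussion}

The idea of following the unselected set $\Gamma^m$, and of paying for iterations with its elements, is due to the earlier work \cite{Z}, \cite{LT}, \cite{T14}. Condition {\bf A3} and its application to $f-G_m$ come from \cite{T14}. What is new here is the division of the run into blocks according to the mass $w_m$, which lets the classical rate of convergence do all the analytic work.

The proofs in \cite{T14}, \cite{DGHKT} and \cite{G} measure the unselected part of $f$ in the norm of $X$. They first establish an exponential decay estimate for each splitting of $\Gamma^k$ into a main part and a remainder. They then choose extremal splittings of dyadic sizes, find a stopping scale, and chain the decay estimates up to that scale. Condition {\bf A2} converts the outcome into an alternative: either the error is small, or many new elements of $T$ have been selected. The construction is then restarted and iterated. In \cite{T14} a further stage reduces the error from $CU\e$ to $C\e$. The factor $\ln(U+1)$ is the time that exponential decay needs to overcome the constant in {\bf A2}.

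None of these steps occurs in Section 3. The rate of convergence bounds the residual from above by an $\ell_1$ mass, and {\bf A3} bounds it from below by an $\ell_1$ mass. On each block the two masses differ by at most a factor of four, so they cancel and leave a bound for the length of the block. The norms $\|f_A\|$ never enter, which explains why {\bf A2} and the logarithm disappear together.

Two refinements known for the earlier proof carry over directly. First, as in \cite{G}, the bound $2\e$ can be replaced by $\lambda\e$ for any $\lambda>1$. The factor $2$ in front of $w_k$ in Lemma \ref{L3.2} becomes $\lambda/(\lambda-1)$, and the factor $3/2$ in \eqref{upper} becomes $(\lambda+1)/\lambda$. The number $12$ in $L$ then becomes $4(\lambda+1)/(\lambda-1)$. Second, we needed smoothness only for the inequality of Lemma \ref{L3.1} with $g\in\D$, which itself forces $c_0\le1$ (take $h=g$). With an exponent $s>1$ in place of $q'$, that inequality is property $D(s,c_0)$ of \cite{DGHKT}. Under this property, and for $rs\ge1$, Theorem \ref{T2.2} holds with $N=\lfloor c_0^{-1}(12V/t)^sK^{rs}\rfloor$.

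\end{document}
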